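# Among Smooth Ordering Cones in Six or More Objectives, Only Linear Images of the Ice Cream Cone Have Search Regions of Minimal Worst-Case Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch and bound algorithms for multiobjective optimization often store the search region, the part of the objective space not dominated by the known upper bounds. For Pareto dominance, $N$ upper bounds in $\mathbb R^m$ produce $\Theta(N^{\lfloor m/2\rfloor})$ vertices of this region in the worst case. In this paper, we determine which smooth ordering cones are cheapest in this sense. For every $m\ge6$, linear images of the ice cream cone have order $N^{\lceil m/2\rceil}$, and every other smooth cone has order at least $N^{\lceil m/2\rceil+1}$. For $m\ge8$, the exponent exceeds $m/2+\sqrt{m/2}-2$ on an open dense set of smooth cones. For odd $m\ge5$, we also classify the pairs of a smooth cone and a smooth front that attain the Pareto order. As a consequence, in every even dimension $d\ge4$, the only smooth norms whose Voronoi diagrams have $O(N^{d/2})$ vertices are the Euclidean ones.

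## 1 Introduction

Preferences in multiobjective optimization problems (MOPs) are often expressed by an ordering cone larger than the nonnegative orthant. Wu and Yang [20] built such cones into a branch and bound algorithm. They treated a family of polyhedral cones and one non-polyhedral family, the ice cream cones with arbitrary axis and angle. Their convergence results allow any pointed closed convex cone containing the orthant. This raises the question of whether the ice cream cone is merely a convenient example or has a computational advantage over other curved cones.

The difference is not visible when the lower bound of a subbox is a single point. Stronger discarding tests [7, 16] compare a whole lower bounding set with the search region, which they store through its local upper bounds [13]. For Pareto dominance, $N$ upper bounds in $\mathbb R^m$ give $\Theta(N^{\lfloor m/2\rfloor})$ local upper bounds in the worst case [5, 12, 13]. Eichfelder and Ulus [8] extended the concept to other cones, with emphasis on polyhedral ones; see also [6]. For a curved cone the set of local upper bounds is generally infinite. We therefore count its corner points, the *vertices* of the search region.

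The closest earlier results come from computational geometry. For the ice cream cone, the boundary of the search region projects to the Voronoi diagram of $N$ spheres, and Aurenhammer's lifting [2] gives $O(N^{\lceil m/2\rceil})$ vertices. Boissonnat and Karavelas [4] determined the complexity of a single cell. Specially constructed convex bodies can have more complicated Voronoi diagrams than the ball [1, 11]. Ellipsoids have also been singled out by the planarity of boundary intersections [10] and by an inclusion–exclusion identity [19]. These results do not show that *every* smooth departure from an ellipsoid changes the growth rate.

In this paper, we prove that it does. Call a cone *elliptic* if it is a linear image of the ice cream cone. For $m\ge6$ and a smooth cone $\mathcal C$, the largest number of vertices produced by $N$ upper bounds is
$$
\Theta\big(N^{\lceil m/2\rceil}\big)\ \text{ if }\mathcal C\text{ is elliptic},\qquad
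\Omega\big(N^{\lceil m/2\rceil+1}\big)\ \text{ otherwise}
$$
(Theorem 5). On an open dense set of smooth cones, the gap between the exponents grows at least like $\sqrt m$ (Theorem 3). For odd $m\ge5$, we also confine the upper bounds to a given smooth front. A smooth cone then attains the Pareto order exactly when it is elliptic and the front lies in a hyperplane or in a hyperboloid asymptotic to the cone (Theorem 4).

The proofs magnify the cone at a curved boundary point. The limit is the ice cream cone, an observation that goes back to Benzécri [3]. We keep the next term of the expansion, a cubic form, and use it to cut a grid across a product of polygons. Products and grids are standard devices in lower bound constructions (see, e.g., [9]). The new step is to obtain the grid from an arbitrary nontrivial cubic form. A classical theorem of affine differential geometry then finishes the argument.

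Section 2 collects definitions and basic facts. Section 3 proves the bounds, Section 4 gives examples, and Section 5 states what remains open.

## 2 Preliminaries

All cones $\mathcal C\subseteq\mathbb R^m$ are pointed, closed and convex, with nonempty interior. If $\tau$ is a linear functional positive on $\mathcal C\setminus\{0\}$, then $K=\mathcal C\cap\{\tau=1\}$ is a *base* of $\mathcal C$. The cone is *smooth* if $\partial\mathcal C\setminus\{0\}$ is a $C^\infty$ hypersurface. It is elliptic exactly when its bases are ellipsoids. Asymptotic notation refers to $N\to\infty$ with $m$ fixed.

For a finite upper bound set $\mathcal U\subseteq\mathbb R^m$, the closed *search region* is
$$S(\mathcal U)=\mathbb R^m\setminus(\mathcal U+\operatorname{int}\mathcal C).$$
A subbox can be discarded if its image lies in a lower bounding set disjoint from $S(\mathcal U)$.

**Definition 1.** A point $X\in S(\mathcal U)$ is a *vertex* if exactly $m$ of the sets $u+\partial\mathcal C$, $u\in\mathcal U$, contain $X$, and these are smooth near $X$ with linearly independent normals. The corresponding points $u$ are *active* at $X$. For $\Sigma\subseteq\mathbb R^m$, let $\kappa_N(\mathcal C,\Sigma)$ be the supremum of the number of vertices over all $\mathcal U\subseteq\Sigma$ with $|\mathcal U|\le N$. Put $\kappa_N(\mathcal C)=\kappa_N(\mathcal C,\mathbb R^m)$.

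These numbers are unchanged by translating or dilating $\Sigma$, and by applying one invertible linear map to both $\mathcal C$ and $\Sigma$. In particular, requiring $\mathcal C\supseteq\mathbb R^m_+$, as in [20], would not affect the results.

The next lemma explains why vertices matter. Each one is, by itself, the reason that some lower bounding set cannot be discarded.

**Lemma 1.** *Let $X$ be a vertex of $S(\mathcal U)$.*

1. *$X$ remains a vertex when the dominated points of $\mathcal U$ are deleted.*
2. *There are $l\in X-\operatorname{int}\mathcal C$ and a functional $\nu$, positive on $\mathcal C\setminus\{0\}$, such that $\{Y\in l+\mathcal C:\nu(Y)\ge\nu(X)\}$ meets $S(\mathcal U)$ only in $X$. In particular, $X$ is a maximal point of $S(\mathcal U)$.*

*Proof.* (1) Suppose $u'$ is active and $u'\in u+\mathcal C$ for another $u\in\mathcal U$. Then $u'+\mathcal C\subseteq u+\mathcal C$, so $u$ is active and has the same normal at $X$. This is impossible, so no dominated point is active.

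(2) Let $\nu_1,\dots,\nu_m$ be the inward normals of the active cones, and put $\nu=\sum\nu_i$. The $\nu_i$ are independent and nonnegative on $\mathcal C$, so $\nu$ is positive on $\mathcal C\setminus\{0\}$. For $Y\in S(\mathcal U)$ near $X$, we have $\nu_i(Y-X)\le o(\|Y-X\|)$. If also $\nu(Y-X)\ge0$, then $|\nu_i(Y-X)|=o(\|Y-X\|)$ for all $i$. Hence, in a small closed ball $B$ around $X$, the only such $Y$ is $X$.

The compact set $S(\mathcal U)\cap\partial B$ therefore misses $X+\mathcal C$. It also misses $l+\mathcal C$ for $l\in X-\operatorname{int}\mathcal C$ close to $X$. Since $S(\mathcal U)\cap(l+\mathcal C)$ is star-shaped about $l$, it lies in $B$. ∎

We use three published results.

* **Upper bound theorem** [15]. A polytope with $N$ vertices in $\mathbb R^d$, or a polyhedron given by $N$ inequalities in $\mathbb R^d$, has $O(N^{\lfloor d/2\rfloor})$ faces.
* **Euclidean Voronoi diagrams** [14, 18]. For $d\ge3$, the Voronoi diagram of $N$ points in general position in $\mathbb R^d$ can have $\Omega(N^{\lceil d/2\rceil})$ vertices.
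* **Maschke–Pick–Berwald theorem** [17, Chap. II, Sect. 4]. A connected smooth hypersurface of dimension at least two, with definite second fundamental form and identically vanishing affine cubic form, lies in a quadric.

We need the last result in coordinates. Take a point near which $\partial K$ is smooth with definite second fundamental form. There are linear coordinates $(x,s,t)\in\mathbb R^{m-2}\times\mathbb R\times\mathbb R$, with $t=\tau$, in which this point is $(0,0,1)$ and $\mathcal C$ is given near the ray through it by
$$
s\ge t\,\varphi(x/t),\qquad \varphi(y)=\tfrac12\|y\|^2+c(y)+O(\|y\|^4). \tag{2.1}
$$
Here $c$ is a cubic form, which we call a *cubic term* of $\mathcal C$ relative to $\tau$. We also write $c(\cdot,\cdot,\cdot)$ for its symmetric trilinear form, extended to complex vectors. We call $c$ *nontrivial* if it is not divisible by $\|y\|^2$. The affine cubic form at the point is a nonzero multiple of the trace-free part of $c$, so it vanishes exactly when $c$ is trivial.

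**Lemma 2.** *For $m\ge4$, a smooth non-elliptic cone has a nontrivial cubic term relative to every $\tau$.*

*Proof.* The points of $\partial K$ with nonzero Gauss curvature form a nonempty open set. Let $M$ be one of its components. If all cubic terms are trivial, then $M$ lies in a quadric. This quadric is projectively nondegenerate, since degenerate quadrics have zero Gauss curvature. Its curvature is therefore continuous and nonzero at all of its points. By continuity, $\partial K$ has nonzero curvature on the closure of $M$. Thus $M$ is closed, $M=\partial K$, and $K$ is an ellipsoid. ∎

The following lemma contains all the algebra that we need.

**Lemma 3.** *Let $c$ be a nontrivial cubic form on $\mathbb R^r$.*

1. *If $r\ge3$, there are orthonormal $e_1,e_2$ with $\operatorname{Im}c(e_1+\mathrm ie_2)>0$.*
2. *If $r\ge5$, there are orthonormal $e_1,e_2,v_1,v_2$ such that, with $V=\operatorname{span}(v_1,v_2)$,*
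$$
\operatorname{Im}c(e_1+\mathrm ie_2)>0,\qquad c(e_1,e_2,\cdot)\equiv0\text{ on }V,\qquad c(\cdot,v_1,v_2)\not\equiv0\text{ on }V^\perp .
$$

*Proof.* Call $\omega\in\mathbb C^r$ *isotropic* if $\sum\omega_i^2=0$. The nonzero isotropic vectors are the positive multiples of $e+\mathrm ie'$ with $e,e'$ orthonormal.

(1) The polynomial $\sum y_i^2$ is irreducible over $\mathbb C$ and does not divide $c$. Hence $c(\omega)\ne0$ for some isotropic $\omega$. Multiplying $\omega$ by a suitable complex number gives the claim.

(2) First we show that $c(e,e',e'')\ne0$ for some orthonormal triple. Suppose not. Using also the triple $(e+e')/\sqrt2,\,(e-e')/\sqrt2,\,e''$, we obtain $c(\omega,\omega,e'')=0$ for $\omega=e+\mathrm ie'$. Thus $c(\omega)$ stays constant when one of $e,e'$ is rotated in the orthogonal complement of the other. Two half-turns change $\omega$ into $-\omega$. So $c(\omega)=-c(\omega)$ for all isotropic $\omega$, contradicting (1).

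Consequently $c(g_1+\mathrm ig_2)$ and $c(g_3,g_4,g_5)$ are nonzero real-analytic functions of the frame $(g_1,\dots,g_r)\in SO(r)$. Since $SO(r)$ is connected, some frame makes both nonzero. Put $v_1=g_4$ and $v_2=g_5$. This gives the third condition.

The set of isotropic $\omega\in V^\perp\otimes\mathbb C$ with $c(\omega)\neq0$ is nonempty. It is Zariski open in an irreducible complex variety, because $\dim V^\perp\ge3$, and so it is connected. Complex conjugation preserves this set and reverses the sign of
$$\operatorname{Im}\big(c(\omega,\omega,v_1)\,\overline{c(\omega,\omega,v_2)}\big).$$
Hence this function vanishes at some $\omega$ in the set. After multiplying $\omega$ by a complex number, both $c(\omega,\omega,v_1)$ and $c(\omega,\omega,v_2)$ are real. They stay real when $\omega$ is multiplied by a power of $\mathrm i$, and one such power gives $\operatorname{Im}c(\omega)>0$. Normalize $\omega=e_1+\mathrm ie_2$. The second condition follows from $\operatorname{Im}c(\omega,\omega,v)=2c(e_1,e_2,v)$. ∎

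## 3 Search regions of smooth ordering cones

### 3.1 Elliptic ordering cone

In suitable coordinates an elliptic cone is $\{(x,t)\in\mathbb R^{m-1}\times\mathbb R:t\ge\|x\|\}$. Let $\langle\cdot,\cdot\rangle$ be the bilinear form of $\|x\|^2-t^2$. A *hyperboloid asymptotic to $\mathcal C$* is a set $\{u:\langle u-o,u-o\rangle=-r^2\}$ with $o\in\mathbb R^m$ and $r>0$.

The following bounds come from standard liftings, the first being Aurenhammer's [2]. We include the short proof.

**Theorem 1.** *If $\mathcal C$ is elliptic, then $\kappa_N(\mathcal C)=O(N^{\lceil m/2\rceil})$. If moreover $\Sigma$ lies in a hyperplane or in a hyperboloid asymptotic to $\mathcal C$, then $\kappa_N(\mathcal C,\Sigma)=O(N^{\lfloor m/2\rfloor})$.*

*Proof.* By Lemma 1, we may assume that $\mathcal U$ is nondominated. Let $X$ be a vertex and $u'$ an active point. If $\langle X-u,X-u\rangle\le0$ for some $u\in\mathcal U$, then $X\in u+\mathcal C$ or $u\in X+\mathcal C\subseteq u'+\mathcal C$. In both cases $u$ is active. Therefore $\langle X-u,X-u\rangle\ge0$ on $\mathcal U$, with equality exactly at the active points.

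It follows that $(X,\langle X,X\rangle)$ lies on an edge of
$$\{(X,h)\in\mathbb R^{m+1}:h-2\langle X,u\rangle+\langle u,u\rangle\ge0\ \text{ for all }u\in\mathcal U\}.$$
By the independence of the normals, the line through this edge is transversal to the quadric $h=\langle X,X\rangle$. So each active set belongs to at most two vertices, and the upper bound theorem gives the first claim.

On a hyperboloid asymptotic to $\mathcal C$, the function $u\mapsto\langle X-u,X-u\rangle$ is affine in $u$. On a hyperplane, it is affine in $(u,\langle u,u\rangle)$, which again ranges in an $m$-dimensional space. The active points are affinely independent, since the vectors $X-u$ are linearly independent. For $|\mathcal U|>m$, each active set thus spans a facet of one $m$-dimensional polytope with at most $N$ vertices. This gives the second claim. ∎

### 3.2 A model family

Consider a list of $C^1$ functions on open subsets of $\mathbb R^m$. A *vertex of the list* is a point of their common domain at which exactly $m$ of them vanish, with independent gradients, and the others are positive. A family of functions is *admissible for $(\mathcal C,\Sigma)$* if, for every $N$, each list of $N$ members has at most $\kappa_N(\mathcal C,\Sigma)$ vertices.

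A *local equation* of $\mathcal C$ is a smooth function $\psi$ on an open set that is negative in $\operatorname{int}\mathcal C$, zero on $\partial\mathcal C$, and positive outside $\mathcal C$. By Definition 1, the functions $X\mapsto\psi(X-u)$, $u\in\Sigma$, form an admissible family.

**Lemma 4.** *Admissibility is preserved by composing all members with one diffeomorphism, and by multiplying individual members by positive constants. If the families $\mathcal F_\delta$ are admissible and every member of $\mathcal F$ is a limit of members of $\mathcal F_\delta$ as $\delta\downarrow0$, in $C^1$ on compact sets, then $\mathcal F$ is admissible.*

*Proof.* The first two operations do not change the number of vertices. By the inverse function theorem, any finite set of vertices persists under a sufficiently small $C^1$ perturbation of the list. ∎

Next we replace the translated cones by second-order expansions. Fix $X_0\in\mathbb R^m$, a splitting $\mathbb R^m=W\oplus T$, and a local equation $\psi$. Let $\Sigma$ be a smooth submanifold, possibly $\mathbb R^m$. Call $u\in\Sigma$ *regular* if the map
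$$J:\Sigma\to\mathbb R\times T^*,\qquad J(u)=\big(\psi(X_0-u),\,D\psi(X_0-u)|_T\big)$$
is defined near $u$, vanishes at $u$, and is a submersion there.

**Lemma 5.** *The functions*
$$(w,\zeta)\mapsto D\psi(X_0-u)w+\alpha+\beta(\zeta)+\tfrac12D^2\psi(X_0-u)[\zeta,\zeta]$$
*on $W\times T$, with $u$ regular, $\alpha\in\mathbb R$ and $\beta\in T^*$, form an admissible family for $(\mathcal C,\Sigma)$.*

*Proof.* Choose $u_\delta\to u$ in $\Sigma$ with $J(u_\delta)=(\delta^2\alpha,\delta\beta)$. By Taylor's formula, $\delta^{-2}\psi(X_0+\delta^2w+\delta\zeta-u_\delta)$ converges to the stated function in $C^1$ on compact sets. Apply Lemma 4. ∎

Now write $m=2k+j$ with $k\ge2$ and $j\ge1$. Let $\mathbb S$ be the unit sphere of $\mathbb R^{2k-1}$, and let $P$ be a smooth map from $\mathbb S$ to the quadratic forms on $\mathbb R^j$. The *model family* $\mathcal M(P)$ consists of the functions
$$
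(w_0,w',\zeta)\mapsto w_0+\gamma\cdot w'+\alpha+\beta\cdot\zeta+P(\gamma)[\zeta] \tag{3.1}
$$
on $\mathbb R\times\mathbb R^{2k-1}\times\mathbb R^j$, where $\gamma\in\mathbb S$, $\alpha\in\mathbb R$ and $\beta\in\mathbb R^j$. The family $\mathcal M^+(P)$ also allows an additional term $\mu\|\zeta\|^2$ with arbitrary $\mu\in\mathbb R$.

Given an orthonormal basis $e_1,\dots,e_{2k-1}$, define $k$ points $b_i\in\mathbb S$ with tangent directions $d_i$ by
$$(b_1,d_1)=(e_1,e_2),\qquad (b_i,d_i)=(e_{2i-2},e_{2i-1})\quad(2\le i\le k).$$
The vectors $(1,b_i)$ and $(0,d_i)$ form a basis of $\mathbb R^{2k}$. So there is a unique affine map $\ell$ such that the *residual* $R=P-\ell$ satisfies
$$R(b_i)=0,\qquad \partial_{d_i}R(b_i)=0\qquad(1\le i\le k).$$
Since $\ell(-e_2)=\ell(e_2)-2\partial_{e_2}\ell$, we have
$$
R(-e_2)=P(-e_2)-P(e_2)+2\,\partial_{e_2}P(e_1). \tag{3.2}
$$
A quadratic form is *available* in $\mathcal M(P)$ if it is a limit of positive multiples of forms $R(\gamma)$. For $\mathcal M^+(P)$, the forms $R(\gamma)+\mu\|\zeta\|^2$ are used instead.

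The following lemma turns available forms into vertices.

**Lemma 6.** *Let $\mathcal M(P)$ or $\mathcal M^+(P)$ be admissible for $(\mathcal C,\Sigma)$. Suppose that there are subspaces $\mathbb R^j=Z_0\supset Z_1\supset\dots\supset Z_j=\{0\}$ with $\dim Z_i=j-i$, and forms $q_1,\dots,q_j$ available in that family, such that $q_i|_{Z_{i-1}}$ is positive semidefinite with kernel $Z_i$. Then, for all $n\ge2$,*
$$\kappa_{(k+j)n}(\mathcal C,\Sigma)\ge(n-1)^k(2n)^j .$$
*In particular, $\kappa_N(\mathcal C,\Sigma)=\Omega(N^{(m+j)/2})$.*

*Proof.* We apply Lemma 4 repeatedly. Subtracting suitable quadratic forms in $\zeta$ from the coordinates of $w=(w_0,w')$ is a diffeomorphism that replaces $P$ by $R$ in (3.1).

Introduce coordinates $\xi_i,\eta_i$ by
$$w\cdot(1,b_i)=\delta^{3/2}\xi_i,\qquad w\cdot(0,d_i)=\delta^{1/2}\eta_i .$$
For $\sigma\in\mathbb R$, take $\gamma=b_i\cos(\sigma\delta)+d_i\sin(\sigma\delta)$, $\alpha=\delta^{3/2}\sigma^2$ and $\beta=0$. Then $R(\gamma)=O(\delta^2)$, so this member, divided by $\delta^{3/2}$, converges to
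$$
\xi_i+\sigma\eta_i+\sigma^2. \tag{3.3}
$$
A member with fixed parameters loses its $w$-terms in the limit. Hence the functions (3.3), together with all functions $\alpha+\beta\cdot\zeta+q(\zeta)$ with $q$ available, form an admissible family.

Choose linear coordinates in which $Z_i=\{\zeta_1=\dots=\zeta_i=0\}$. Then
$$q_i(\zeta)=a_i\zeta_i^2+\sum_{l<i}\zeta_l\,L_{il}(\zeta)$$
with $a_i>0$ and linear forms $L_{il}$. Replace each $\zeta_l$ by $\delta_l\zeta_l$, where $\delta_l=\delta^{3^{j-l}}$. For $l<i$ we have $\delta_l\le\delta_i^3$, so $\delta_i^{-2}q_i\to a_i\zeta_i^2$. The affine parts remain arbitrary, and the functions (3.3) are unaffected. Thus (3.3) and
$$
(\zeta_i-\sigma)^2-\tfrac19\qquad(1\le i\le j) \tag{3.4}
$$
together form an admissible family.

Take $\sigma=1,\dots,n$ in both. At $(\xi_i,\eta_i)=(a(a+1),-2a-1)$, with $a\in\{1,\dots,n-1\}$, the function (3.3) equals $(\sigma-a)(\sigma-a-1)$. So two of these functions vanish, with independent gradients, and the rest are positive. At each of the $2n$ values $\zeta_i=\sigma\pm\frac13$, one function (3.4) has a simple zero and the rest are positive. All combinations of these choices are vertices. ∎

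### 3.3 Non-polyhedral ordering cones with a nontrivial cubic term

We now find model families inside the cone (2.1). Let $V\subseteq\mathbb R^{m-2}$ have dimension $j-1$. Identify $V^\perp$ with $\mathbb R^{2k-1}$, and write $\zeta=(v,z)\in V\times\mathbb R$. For $\gamma\in\mathbb S\subseteq V^\perp$, put
$$
H(\gamma)[v,z]=6c(\gamma,v,v)-6z\,c(\gamma,\gamma,v)+2z^2c(\gamma). \tag{3.5}
$$

**Lemma 7.** *Let $c$ be a cubic term of $\mathcal C$ relative to $\tau$.*

1. *For every $\lambda\in V^\perp$ with $\|\lambda\|<1$, the family $\mathcal M^+\big((1+\lambda\cdot\gamma)H\big)$ is admissible for $(\mathcal C,\mathbb R^m)$.*
2. *The family $\mathcal M(H)$ is admissible for $(\mathcal C,\{\tau=-1\})$.*

*Proof.* Rescale $x$ by $\varepsilon$ and $s$ by $\varepsilon^2$. The cone then has the local equation
$$\psi=t\,\varphi_\varepsilon(x/t)-s,\qquad \varphi_\varepsilon(y)=\varepsilon^{-2}\varphi(\varepsilon y)=\tfrac12\|y\|^2+\varepsilon c(y)+O(\varepsilon^2).$$
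The function $\varphi_\varepsilon(y)$ is jointly smooth, including at $\varepsilon=0$. We use Lemma 5 with $X_0=0$ and
$$W=\{(w',-w_0,0):w'\in V^\perp,\ w_0\in\mathbb R\},\qquad T=\{(v,-z/2,z):v\in V,\ z\in\mathbb R\}.$$
Write $-u=\rho^{-1}(y,s,1)$ with $\rho>0$, and put $p=\nabla\varphi_\varepsilon(y)$. At $-u$ we have
$$
\begin{aligned}
\psi&=\rho^{-1}(\varphi_\varepsilon(y)-s), & D\psi\,\zeta&=p\cdot v+z\big(\tfrac12+\varphi_\varepsilon(y)-y\cdot p\big),\\
D\psi\,w&=w_0+p\cdot w', & D^2\psi[\zeta,\zeta]&=\rho\,D^2\varphi_\varepsilon(y)[v-zy,v-zy].
\end{aligned}
$$

For $\gamma\in\mathbb S$, solve
$$p=r\gamma,\qquad y\cdot p-\varphi_\varepsilon(y)=\tfrac12$$
for $(y,r)$ near $(\gamma,1)$. The implicit function theorem applies at $\varepsilon=0$ and gives
$$r=1+\varepsilon c(\gamma)+O(\varepsilon^2),\qquad y=\gamma+\varepsilon\big(c(\gamma)\gamma-\nabla c(\gamma)\big)+O(\varepsilon^2).$$
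With $s=\varphi_\varepsilon(y)$, we get $J(u)=0$ for every $\rho$.

This point is regular for small $\varepsilon$, even if $\rho$ is held fixed. Indeed, $s$ controls the first component of $J$. At $\varepsilon=0$ the other components are the projection of $y$ onto $V$ and $(1-\|y\|^2)/2$, which form a submersion at $\gamma$.

For this $y$ and $v\in V$,
$$v\cdot y=-3\varepsilon c(\gamma,\gamma,v)+O(\varepsilon^2),\qquad \|y\|^2=1-4\varepsilon c(\gamma)+O(\varepsilon^2).$$
Consequently, with $\|\zeta\|^2=\|v\|^2+z^2$,
$$
\begin{aligned}
D^2\varphi_\varepsilon(y)[v-zy,v-zy]&=\|v-zy\|^2+6\varepsilon\,c(\gamma,v-z\gamma,v-z\gamma)+O(\varepsilon^2)\\
&=\|\zeta\|^2+\varepsilon H(\gamma)[\zeta]+O(\varepsilon^2).
\end{aligned}
$$
The error is a quadratic form in $\zeta$ with coefficients $O(\varepsilon^2)$. By Lemma 5, the functions
$$w_0+p\cdot w'+\alpha+\beta\cdot\zeta+\tfrac\rho2\big(\|\zeta\|^2+\varepsilon H(\gamma)[\zeta]+O(\varepsilon^2)\big)$$
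form an admissible family.

Choose $\rho=1+\lambda\cdot p+\varepsilon\mu$, which is positive for small $\varepsilon$. In all members, replace $w_0$ by $(\varepsilon w_0-\|\zeta\|^2)/2$ and $w'$ by $(\varepsilon w'-\|\zeta\|^2\lambda)/2$. Multiply by $2/\varepsilon$ and rename the arbitrary $\alpha,\beta$. The limit as $\varepsilon\downarrow0$ is
$$w_0+\gamma\cdot w'+\alpha+\beta\cdot\zeta+\mu\|\zeta\|^2+(1+\lambda\cdot\gamma)H(\gamma)[\zeta].$$
Lemma 4 gives (1). For $\lambda=0$ and $\mu=0$ we have $\rho=1$, so all points used lie in $\{\tau=-1\}$. This gives (2). ∎

If $\lambda$ is orthogonal to $e_1$ and $e_2$, then (3.2), applied to $P=(1+\lambda\cdot\gamma)H$, yields
$$
R(-e_2)[v,z]=4\operatorname{Im}c(e_1+\mathrm ie_2)\,z^2-24\,z\,c(e_1,e_2,v). \tag{3.6}
$$
Here we used $\operatorname{Im}c(e_1+\mathrm ie_2)=3c(e_1,e_1,e_2)-c(e_2)$.

We can now prove the main lower bound. It requires smoothness only near one boundary ray.

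**Theorem 2.** *Let $m\ge6$. If $\mathcal C$ has a nontrivial cubic term, then $\kappa_N(\mathcal C)=\Omega(N^{\lceil m/2\rceil+1})$.*

*Proof.* Let $m$ be even, and take $j=2$. Choose $e_1,e_2$ by Lemma 3(1), a line $V$ orthogonal to both, and $\lambda=0$. Complete $e_1,e_2$ to an orthonormal basis of $V^\perp$. The binary form (3.6) has a positive $z^2$ coefficient and no $v^2$ term, so its eigenvalues are distinct. Subtracting the smaller eigenvalue times $\|\zeta\|^2$ gives an available positive semidefinite form $q_1$ of rank one. The form $q_2=\|\zeta\|^2$ is available because $R(e_1)=0$. Lemmas 7(1) and 6 give the exponent $m/2+1$.

Let $m$ be odd, so that $m\ge7$, and take $j=3$. Choose $e_1,e_2,v_1,v_2$ and $V$ by Lemma 3(2). Complete $e_1,e_2$ to an orthonormal basis of $V^\perp$, and put $\lambda=e_3/2$. By (3.6), $q_1=R(-e_2)$ is a positive multiple of $z^2$. Its kernel is $Z_1=V$.

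We claim that $R(\gamma)|_V$ has distinct eigenvalues for some $\gamma$. Put $g(\gamma)=c(\gamma,v_1,v_2)$, a nonzero linear form on $V^\perp$. The off-diagonal entry of $R(\gamma)|_V$ is $6(1+\gamma_3/2)g(\gamma)$ minus an affine function. If this entry vanished on $\mathbb S$, then taking even parts would show that $\gamma_3g(\gamma)$ is constant on $\mathbb S$. This product is zero at $e_1$ but is not identically zero, which proves the claim.

For such a $\gamma$, choose $\mu$ so that $q_2=R(\gamma)+\mu\|\zeta\|^2$ is positive semidefinite of rank one on $V$. Put $q_3=\|\zeta\|^2$. Lemmas 7(1) and 6 give the exponent $(m+3)/2$. ∎

For most cubic terms a larger grid is available. We give the smooth cones the $C^3$ topology of the boundaries of their bases.

**Theorem 3.** *Let $m\ge8$, and let $j$ be the largest integer with $j\equiv m\pmod2$ and $j(j+3)\le2m-6$. On an open dense set of smooth cones,*
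$$\kappa_N(\mathcal C)=\Omega\big(N^{(m+j)/2}\big),\qquad\text{where}\quad \frac{m+j}2>\frac m2+\sqrt{\frac m2}-2 .$$

*Proof.* Fix $V$, orthonormal coordinates $(\gamma,v)$ on $V^\perp\oplus V$, and $\lambda=e_1/2$. Since $R(e_1)=0$, every form in the image of the differential $DR(e_1)$ is available. If this differential is onto, Lemmas 7(1) and 6 apply with $q_i=\zeta_i^2$.

The differential depends linearly on $c$. We construct a cubic form $c_0$ for which it is onto. There are $2k-3=m-j-3\ge j(j+1)/2$ indices $l\in\{3,\dots,2k-1\}$. Assign a different index $l$ to each of the monomials $v_av_b$ $(a\le b)$, $zv_a$ and $z^2$. Let $c_0$ be the sum of the corresponding terms
$$\gamma_lv_av_b,\qquad \gamma_1\gamma_lv_a,\qquad \gamma_1^2\gamma_l .$$
After subtracting the terms $2\gamma_lv_av_b$, which are affine in $\gamma$, their contributions to $(1+\gamma_1/2)H$ are
$$\gamma_1\gamma_l\,v_av_b,\qquad -(2+\gamma_1)\gamma_1\gamma_l\,zv_a,\qquad (2+\gamma_1)\gamma_1^2\gamma_l\,z^2 .$$
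These vanish on the great circle through $b_i$ in direction $d_i$, for every $i$. Their sum is therefore $R$. Its derivative at $e_1$ in direction $e_l$ is a nonzero multiple of the monomial assigned to $l$. Hence $DR(e_1)$ is onto.

Given any smooth cone, take an expansion (2.1) and add $\delta\chi c_0$ to $\varphi$, where $\chi$ is a cutoff function with small support that equals one near $0$. For small $\delta$, convexity is preserved and the cubic term becomes $c+\delta c_0$. Some maximal minor of $DR(e_1)$ is a nonzero polynomial in $\delta$, which proves density. Openness holds because nearby cones have expansions (2.1) with nearby cubic terms.

Finally, $j>(\sqrt{8m-15}-3)/2-2\ge\sqrt{2m}-4$ for $m\ge8$. ∎

### 3.4 Prescribed fronts

In the constructions above, the upper bounds were placed freely. We now confine them to a fixed surface. A *smooth front* for $\mathcal C$ is a connected $C^\infty$ hypersurface whose tangent spaces meet $\mathcal C$ only in $0$.

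**Theorem 4.** *Let $m\ge5$ be odd, let $\mathcal C$ be a smooth cone, and let $\Sigma$ be a smooth front.*

1. *If $\mathcal C$ is elliptic and $\Sigma$ lies in a hyperplane or in a hyperboloid asymptotic to $\mathcal C$, then $\kappa_N(\mathcal C,\Sigma)=\Theta(N^{(m-1)/2})$.*
2. *If $\mathcal C$ is elliptic and $\Sigma$ is any other smooth front, then $\kappa_N(\mathcal C,\Sigma)=\Theta(N^{(m+1)/2})$.*
3. *If $\mathcal C$ is not elliptic, then $\kappa_N(\mathcal C,\Sigma)=\Omega(N^{(m+1)/2})$.*

*Proof.* Let $\Pi=\ker\tau$ be the tangent space at some $u_0\in\Sigma$, with $\tau$ positive on $\mathcal C\setminus\{0\}$. Each point of $\Pi$ is a limit of points of $(\Sigma-u_0)/\delta$ as $\delta\downarrow0$. Vertices persist under small displacements of $\mathcal U$, so
$$
\kappa_N(\mathcal C,\Sigma)\ge\kappa_N(\mathcal C,\Pi). \tag{3.7}
$$

(1) A Lorentz transformation preserving $\mathcal C$ takes $\Pi$ to $\{t=0\}$. For upper bounds in this hyperplane, the vertices correspond to the nondegenerate vertices of a Euclidean Voronoi diagram in $\mathbb R^{m-1}$. The claim follows from (3.7), the Euclidean lower bound and Theorem 1.

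(2) At any point of $\Sigma$, a translation and a Lorentz transformation present $\Sigma$ locally as a graph $t=A(x)+O(\|x\|^3)$, with $A$ a quadratic form. Suppose that $A$ is a multiple of $\|x\|^2$ at every point. Then the Lorentz unit normal $\nu$ satisfies $d\nu=h\,du$ for a scalar function $h$. Differentiation gives $dh\wedge du=0$, so $h$ and $\nu-hu$ are constant. This puts $\Sigma$ in case (1).

We may therefore choose a point and an orthonormal basis of $\mathbb R^{m-1}$ for which the bilinear form of $A$ satisfies $A(e_1,e_2)>0$. The dilated front $\Sigma/\varepsilon$ contains the graph $t=\varepsilon A(x)+O(\varepsilon^2)$. Apply Lemma 5 to it with $\psi=\|x\|^2-t^2$ on $\{t>0\}$, $X_0=(0,1)$ and $T=\mathbb R(e_{m-1},0)$.

For a unit vector $\gamma\perp e_{m-1}$, the graph contains a point
$$u=(r\gamma,1-r),\qquad r=1-\varepsilon A(\gamma)+O(\varepsilon^2).$$
Here $J(u)=0$. The point is regular for small $\varepsilon$, since at $\varepsilon=0$ we have $J=(\|x\|^2-1,-2x_{m-1})$. Parametrize $W$ by $(-w'/2,-w_0/2)$ with $w'\perp e_{m-1}$. After division by $r$, Lemma 5 gives the admissible functions
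$$w_0+\gamma\cdot w'+\alpha+\beta z+\big(1+\varepsilon A(\gamma)+O(\varepsilon^2)\big)z^2 .$$
Replace $w_0$ by $\varepsilon w_0-z^2$ and $w'$ by $\varepsilon w'$, divide by $\varepsilon$, and pass to the limit. This shows that $\mathcal M(P)$ is admissible for $(\mathcal C,\Sigma)$, with $j=1$ and $P(\gamma)[z]=A(\gamma)z^2$.

By (3.2), $R(-e_2)[z]=4A(e_1,e_2)z^2$ is positive definite. Lemma 6 gives the lower bound, and Theorem 1 gives the upper bound.

(3) By Lemma 2, there is a nontrivial cubic term relative to $\tau$. Use Lemma 7(2) with $j=1$ and $V=\{0\}$, and choose $e_1,e_2$ by Lemma 3(1). The form (3.6) is positive definite. Lemma 6 and (3.7) give the claim. ∎

**Corollary 1.** *Let $d\ge4$ be even, and let $K\subseteq\mathbb R^d$ be a convex body with $C^\infty$ boundary and $0\in\operatorname{int}K$. If $K$ is not an ellipsoid, then the Voronoi diagram of $N$ points under the distance function of $K$ can have $\Omega(N^{d/2+1})$ vertices.*

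*Proof.* Apply Theorem 4(3) to the cone generated by $K\times\{1\}$ and the front $\mathbb R^d\times\{0\}$. The boundary of $S(\mathcal U)$ is the graph of the distance from $\mathcal U$, and its vertices project to distinct Voronoi vertices. ∎

### 3.5 The complete classification

The preceding results combine into the main theorem.

**Theorem 5.** *Let $m\ge6$, and let $\mathcal C\subseteq\mathbb R^m$ be a smooth cone. If $\mathcal C$ is elliptic, then $\kappa_N(\mathcal C)=\Theta(N^{\lceil m/2\rceil})$. Otherwise, $\kappa_N(\mathcal C)=\Omega(N^{\lceil m/2\rceil+1})$.*

*Proof.* For an elliptic cone, the upper bound is Theorem 1. The lower bound comes from Euclidean Voronoi diagrams in $\{t=0\}$ when $m$ is even, and from Theorem 4(2) when $m$ is odd. For any other smooth cone, apply Lemma 2 and Theorem 2. ∎

## 4 Examples

### 4.1 Perturbed ice cream cones

Let $\mathcal C_\delta$ be the cone with base $\{x\in\mathbb R^{m-1}:\|x\|^2+\delta x_1^4\le1\}$. For $\delta=0$ it is the ice cream cone. For every $\delta>0$ it is smooth and not elliptic. The table lists the worst-case exponents of $N$.

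| Objectives $m$ | Pareto cone | $\mathcal C_0$ | $\mathcal C_\delta$, $\delta>0$ |
|:-:|:-:|:-:|:-:|
| 6 | 3 | 3 | $\ge4$ |
| 7 | 3 | 4 | $\ge5$ |
| 8 | 4 | 4 | $\ge5$ |
| 9 | 4 | 5 | $\ge6$ |

Thus an arbitrarily small perturbation in a single coordinate costs a factor of order $N$ or more. For $m=20$, the ice cream cone has exponent $10$, while Theorem 3 gives at least $12$ on an open dense set of smooth cones.

### 4.2 A convex quadratic problem

The three-objective problems PE1 and PE3 in [20] minimize squared distances to given points. Consider the analogous problem
$$f_i(x)=\|x-e_i\|^2,\qquad i=1,\dots,m,\quad x\in[-2,2]^m,$$
with an ice cream cone $\mathcal C\supseteq\mathbb R^m_+$. Let $\lambda$ lie in the interior of the dual cone, with $\sum\lambda_i=1$. The weighted sum $\sum\lambda_if_i$ is minimized at $x=\lambda$, so these points are efficient.

Their images $(\|\lambda\|^2+1)(1,\dots,1)-2\lambda$ form a connected open piece $\Sigma$ of a paraboloid, with normal $\lambda$. Hence $\Sigma$ is a smooth front lying in no hyperplane or hyperboloid. For $m=5$, Theorem 4(2) shows that $N$ efficient outcomes of this one convex problem produce $\Theta(N^3)$ vertices in the worst case. Under Pareto dominance they produce $O(N^2)$.

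## 5 Conclusion

We have compared smooth ordering cones by the number of vertices of their search regions. For six or more objectives, the ice cream cone and its linear images are the only smooth cones of minimal worst-case order. Every other smooth cone loses at least one power of $N$, and a single curved boundary point with a nontrivial cubic term already causes this loss. For odd $m\ge5$, we also found all smooth cones and smooth fronts that attain the Pareto order.

These are worst-case statements, and the upper bounds used in the proofs are tightly clustered. They concern methods that store the search region. They do not affect the single-point discarding test of [20], which needs at most $N$ comparisons per subbox.

Three questions remain open here: whether the separation in Theorem 5 holds for $m=4$ or $m=5$, whether some smooth cone has exponent exactly $\lceil m/2\rceil+1$, and what replaces Theorem 4(3) for even $m$.
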